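# A Short Proof of Prior Estimation over VC Classes, with Applications to Transfer and Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Hanneke, and Carbonell proved that a prior over a concept space of VC dimension $d$ can be estimated in total variation from only $d$ labeled examples per task, uniformly over any totally bounded family of priors. We give a short proof of this theorem at full strength. One polynomial identity shows that the distribution of $d$ labeled examples determines the prior. Compactness and the variance of a sample mean then give the estimator. We also derive their transfer learning theorem, and give a direct proof of their $o(1/\varepsilon)$ bound for self-verifying active learning.

## 1 Introduction

A learner facing many tasks from one population can hope to learn the population along with the tasks. A mail filter serving many users, for example, should need fewer labels from a new user once it knows which preferences are common. The obstacle is that the learner never sees a target concept, only a few of its labels.

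The main theorem of Yang, Hanneke, and Carbonell [YHC13, Theorem 1] overcomes this obstacle. It says that $d$ labeled examples per task suffice to estimate the distribution of the targets, with an error bound that does not depend on the unknown distribution. As a consequence, the long-run cost per task is nearly what it would be if that distribution were known.

The original proof tracks total variation distances from priors to infinite samples, then to samples of size $k$, then to samples of size $d$, and finally applies a density estimation theorem. We show that these comparisons and the density estimation theorem can all be dropped. It is enough to prove that *equal* distributions of $d$ examples come from *equal* priors, and this is a short computation with moments.

### 1.1 Active Learning

The principal application in [YHC13] is to active learners that decide for themselves when to stop, called *self-verifying*. Given the prior, such a learner can reach expected error $\varepsilon$ with $o(1/\varepsilon)$ label requests. This was proved by reduction to a substantial theorem of Hanneke [Han09]. We include a proof whose only learning-theoretic input is a classical bound for passive learning. It is independent of our proof of the main theorem.

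### 1.2 Outline of the paper

Section 2 fixes the setting and compares our argument with earlier work. Section 3 proves the main theorem. Sections 4 and 5 treat the applications to transfer learning and active learning. Results of [YHC13] are cited by their numbers in the authors' manuscript.

## 2 Definitions and Related Work

The setting is that of [YHC13]. Let $\mathcal X$ be a Borel space, so that its $\sigma$-algebra is countably generated, and let $\mathcal D$ be a distribution on it. Let $\mathbb C$ be a class of measurable functions $h:\mathcal X\to\{-1,+1\}$ of VC dimension $d<\infty$. We take $d\ge1$, since otherwise there is only one concept.

The class carries the metric $\rho(h,g)=\mathcal D(h\ne g)$ and its Borel $\sigma$-algebra $\mathcal B$. Evaluation $(h,x)\mapsto h(x)$ is understood to be jointly measurable. This convention is implicit in [YHC13], where a random concept is evaluated at random points.

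A *prior* is a probability measure on $(\mathbb C,\mathcal B)$. Write $\|\pi-\pi'\|=\sup_{B\in\mathcal B}|\pi(B)-\pi'(B)|$. The priors form a complete metric space under this distance, and every measurable $F:\mathbb C\to[0,s]$ satisfies

$$\Big|\int F\,d\pi-\int F\,d\pi'\Big|\le s\,\|\pi-\pi'\|. \tag{1}$$

We are given a family of priors $\{\pi_\theta:\theta\in\Theta\}$ that is totally bounded in this distance. The true parameter $\theta_\star$ is unknown. Task $t$ has a target $h_t^*\sim\pi_{\theta_\star}$ and points $X_{t1},X_{t2},\ldots\sim\mathcal D$, with all targets and points independent. Its first $d$ labeled examples are

$$\mathcal Z_{td}=\big((X_{ti},h_t^*(X_{ti}))\big)_{i\le d}.$$

For any prior $\pi$, let $P_\pi$ be the distribution of this tuple when the target has law $\pi$. Abbreviate $P_{\pi_\theta}$ to $P_\theta$.

We use the standard fact that $(\mathbb C,\rho)$ is separable [Dud78], and recall the reason. Suppose $N\ge2$ concepts are pairwise at least $\gamma$ apart. By a union bound, $k=\lceil 2\gamma^{-1}\ln N\rceil$ random points distinguish all of them with positive probability. Sauer's lemma [Sau72] then gives $N\le(k+1)^d$, which bounds $N$ in terms of $d$ and $\gamma$. So $\mathbb C$ has a finite $\gamma$-cover for every $\gamma>0$.

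### 2.1 Relation to Existing Theoretical Work on Transfer Learning

Learning a prior from many tasks was studied by Baxter [Bax97] in a hierarchical Bayesian model. The theorem considered here appears in [YHC11a, YHC13]. Its authors later obtained rates under smoothness assumptions, and an extension to real-valued functions [YHC15]. The simplest earlier proof of the general theorem that we know is the original one, which has four parts.

| Part of the proof in [YHC13] | What is used here |
|---|---|
| Lemma 1: priors and laws of infinite samples are isometric, by a uniform strong law | Moments determine the law of a bounded random vector |
| Lemma 2: uniform approximation by finite samples, by Carathéodory's theorem and a covering argument | A convergent subsequence |
| Lemma 3: a quantitative comparison of $k$ examples with $d$ examples | The identity (2) below |
| Lemma 4: density estimation in total variation [Yat85] | The variance of an empirical frequency |

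The ingredients of our proof have clear precedents. Induction from an unrealizable labeling is the idea behind Lemma 3 of [YHC13]. The polynomial form used here comes from Smolensky's proof of Sauer's lemma [Smo97]; see [FP83] for an earlier linear-algebraic argument. Product moments are a familiar tool for identifying mixtures from grouped samples [VS15]. Minimum distance estimation goes back to Wolfowitz [Wol57], and deducing its consistency from identifiability and compactness is classical. Our contribution is to combine these ideas so that the quantitative chain above is no longer needed.

We do not recover the explicit inequality in Lemma 3 of [YHC13], which is of separate interest for rates. The main theorem itself specifies no particular rate.

## 3 Estimating the Prior

Consider first the thresholds on the line that are positive to the right, for which $d=1$. If $x_1<x_2$, no threshold gives the labels $(+1,-1)$. Hence $(h(x_1)+1)(h(x_2)-1)=0$, that is,

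$$h(x_1)h(x_2)=1+h(x_1)-h(x_2).$$

So first moments of the labels determine second moments. In the same way, moments of order at most $d$ determine all moments in any VC class. This drives the following theorem.

**Theorem 1** ([YHC13, Theorem 1])**.** *There are estimators $\hat\theta_T=\hat\theta_T(\mathcal Z_{1d},\ldots,\mathcal Z_{Td})\in\Theta$ and functions $R:\mathbb N_0\times(0,1]\to[0,\infty)$ and $\delta:\mathbb N_0\times(0,1]\to[0,1]$ with the following properties. For each $\alpha$, both $R(T,\alpha)$ and $\delta(T,\alpha)$ tend to $0$ as $T\to\infty$. For all $T\in\mathbb N_0$, $\alpha\in(0,1]$, and $\theta_\star\in\Theta$,*

$$\mathbb P\big(\|\pi_{\hat\theta_T}-\pi_{\theta_\star}\|>R(T,\alpha)\big)\le\delta(T,\alpha)\le\alpha .$$

The proof uses two lemmas. Lemma 1 says that $\pi\mapsto P_\pi$ is injective. Lemma 2 says that its inverse is uniformly continuous on the given family, even for a metric weak enough that empirical distributions converge.

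**Lemma 1.** *For any priors $\pi,\pi'$ on $\mathbb C$, if $P_\pi=P_{\pi'}$ then $\pi=\pi'$.*

*Proof.* Put $\mu=\pi-\pi'$, and for $x\in\mathcal X^k$ put

$$M_k(x)=\int h(x_1)\cdots h(x_k)\,\mu(dh),\qquad M_0=\mu(\mathbb C)=0.$$

We show by induction that $M_k=0$ almost everywhere with respect to $\mathcal D^k$. For $k\le d$, consider the conditional expectation of the product of the first $k$ labels, given the first $k$ points. Its values under $P_\pi$ and $P_{\pi'}$ differ by $M_k$, so the claim holds by hypothesis.

For $k>d$, every $x\in\mathcal X^k$ has a labeling $y\in\{-1,+1\}^k$ that no concept realizes. Thus

$$\prod_{i=1}^k\big(h(x_i)+y_i\big)=0\qquad\text{for every }h\in\mathbb C. \tag{2}$$

Expanding the product and integrating against $\mu$ gives

$$|M_k(x)|\le\sum_{I\subsetneq\{1,\ldots,k\}}\big|M_{|I|}\big((x_i)_{i\in I}\big)\big|.$$

The right side vanishes almost everywhere by the inductive hypothesis, which proves the claim.

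For $g\in\mathbb C$, let $f_g(h)=\int hg\,d\mathcal D=1-2\rho(h,g)$. By Fubini's theorem, any $g_1,\ldots,g_k\in\mathbb C$, with repetitions allowed, satisfy

$$\int f_{g_1}\cdots f_{g_k}\,d\mu=\int M_k(x)\,g_1(x_1)\cdots g_k(x_k)\,\mathcal D^k(dx)=0.$$

So each bounded random vector $(f_{g_1},\ldots,f_{g_n})$ has the same mixed moments, and hence the same law, under $\pi$ and $\pi'$. In particular, $\pi$ and $\pi'$ agree on finite intersections of open $\rho$-balls. This family of sets is closed under intersection, and it generates $\mathcal B$ because $\mathbb C$ is separable. Therefore $\pi=\pi'$. □

Let $A_1,A_2,\ldots$ list a countable algebra generating the $\sigma$-algebra of $(\mathcal X\times\{-1,+1\})^d$. Then

$$\Delta(P,Q)=\sum_{j\ge1}2^{-j}\,|P(A_j)-Q(A_j)|$$

is a metric on the probability measures on that space. Applying (1) to the probability of $A_j$ given the target yields

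$$\Delta(P_\pi,P_{\pi'})\le\|\pi-\pi'\|. \tag{3}$$

**Lemma 2.** *The function*

$$\omega(s)=\sup\big\{\|\pi_\theta-\pi_{\theta'}\|:\ \theta,\theta'\in\Theta,\ \Delta(P_\theta,P_{\theta'})\le s\big\}$$

*tends to $0$ as $s\downarrow0$.*

*Proof.* Otherwise there are $\gamma>0$ and members $\pi_n,\pi_n'$ of the family with $\|\pi_n-\pi_n'\|\ge\gamma$ and $\Delta(P_{\pi_n},P_{\pi'_n})\to0$. By total boundedness and completeness, along a subsequence they converge to priors $\pi,\pi'$, possibly outside the family. Then $\|\pi-\pi'\|\ge\gamma$, while (3) gives $\Delta(P_\pi,P_{\pi'})=0$. This contradicts Lemma 1. □

*Proof (Theorem 1).* Fix a sequence $\theta_1,\theta_2,\ldots$ whose priors are dense in the family. For $T=0$, take $\hat\theta_0=\theta_1$, $R(0,\alpha)=1$, and $\delta(0,\alpha)=\alpha$.

For $T\ge1$, let $\hat P$ be the empirical distribution of $\mathcal Z_{1d},\ldots,\mathcal Z_{Td}$. Let $\hat\theta_T$ be the first $\theta_i$ satisfying

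$$\Delta(P_{\theta_i},\hat P)<\inf_j\Delta(P_{\theta_j},\hat P)+T^{-1/2}.$$

This is a measurable rule. By density and (3), the infimum is at most $\Delta(P_{\theta_\star},\hat P)$.

Each $\hat P(A_j)$ has mean $P_{\theta_\star}(A_j)$ and variance at most $1/(4T)$, so $\mathbb E\,\Delta(P_{\theta_\star},\hat P)\le\frac12T^{-1/2}$. The triangle inequality now gives

$$\mathbb E\,\Delta(P_{\hat\theta_T},P_{\theta_\star})\le2\,\mathbb E\,\Delta(P_{\theta_\star},\hat P)+T^{-1/2}\le2T^{-1/2}.$$

Set

$$\delta(T,\alpha)=\min\{\alpha,T^{-1/4}\},\qquad R(T,\alpha)=\omega\!\left(\frac{2T^{-1/2}}{\delta(T,\alpha)}\right).$$

Markov's inequality and the definition of $\omega$ give the required probability bound. Neither function depends on $\theta_\star$. For $T\ge\alpha^{-4}$ they equal $T^{-1/4}$ and $\omega(2T^{-1/4})$, so by Lemma 2 both tend to $0$. □

### 3.1 Identifiability from $d$ Points

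Lemma 1 is Corollary 1 of [YHC13]. There it follows from the quantitative estimates, whereas here it is proved first and replaces them.

The number $d$ cannot be lowered in general [YHC13, Theorem 2]. The example given there takes $\mathcal D$ uniform on $d$ shattered points, and compares a uniformly random labeling with a uniformly random labeling whose product is $+1$. In our notation, these priors have $M_k=0$ almost everywhere for all $k<d$, but not for $k=d$.

## 4 Transfer Learning

The algorithm in this section and the outline of its analysis are due to [YHC13]. We include them to show that Theorem 1 supplies everything the transfer result needs.

A *prior-dependent active learner* $\mathcal A_a(\varepsilon,\mathcal D,\pi)$ sees an i.i.d. sequence from $\mathcal D$, requests labels one at a time, and eventually returns a classifier. It is *correct* if its expected error is at most $\varepsilon$ whenever the target has law $\pi$. Its expected number of requests in that case is denoted $SC(\mathcal A_a,\varepsilon,\mathcal D,\pi)$. As in [YHC13], we fix a correct $\mathcal A_a$ that makes at most $s_\varepsilon<\infty$ requests, whatever the prior and target.

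Let $\varepsilon\in(0,1)$. We use one classical passive bound [BEHW89]: any concept consistent with $m_\varepsilon=\lceil(16d/\varepsilon)\ln(24/\varepsilon)\rceil$ random labeled examples has expected error at most $\varepsilon$.

**Algorithm 1:** $\mathcal A_\tau(T,\varepsilon)$. For $t=1,\ldots,T$:

1. Request the first $d$ labels of task $t$, and put $r_t=R(t-1,\varepsilon/2)$.
2. If $r_t>\varepsilon/8$, obtain the first $m_\varepsilon$ labels and let $\hat h_t\in\mathbb C$ be consistent with them.
3. Otherwise, among the $\theta$ with $\|\pi_\theta-\pi_{\hat\theta_{t-1}}\|\le r_t$, choose $\check\theta_t$ to minimize $SC(\mathcal A_a,\varepsilon/4,\mathcal D,\pi_\theta)$ to within $1/t$. Let $\hat h_t$ be the output of $\mathcal A_a(\varepsilon/4,\mathcal D,\pi_{\check\theta_t})$ on task $t$.

The choice in step 3 is measurable because $\hat\theta_{t-1}$ takes only countably many values.

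**Theorem 2** ([YHC13, Theorem 3])**.** *For every $\theta_\star\in\Theta$ and $t\le T$, Algorithm 1 has $\mathbb E\,\rho(\hat h_t,h_t^*)\le\varepsilon$. Its total number $S_T(\varepsilon)$ of label requests satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E\,S_T(\varepsilon)}T\le SC(\mathcal A_a,\varepsilon/4,\mathcal D,\pi_{\theta_\star})+d.$$

### 4.1 Proof of Theorem 2

Step 2 has expected error at most $\varepsilon$. Since $r_t\to0$, it is used for only finitely many $t$ and does not affect the limit.

Consider a task $t$ that uses step 3, and put $\delta_t=\delta(t-1,\varepsilon/2)$. By Theorem 1, with probability at least $1-\delta_t$ the earlier tasks make $\theta_\star$ one of the candidates in that step. Condition on any such outcome of the earlier tasks. Then $\|\pi_{\check\theta_t}-\pi_{\theta_\star}\|\le2r_t\le\varepsilon/4$, and the law of task $t$ is unchanged.

Apply (1) to the expected error and to the expected number of requests of $\mathcal A_a(\varepsilon/4,\mathcal D,\pi_{\check\theta_t})$, each viewed as a function of the target. The conditional expected error is at most $\varepsilon/4+2r_t\le\varepsilon/2$. The conditional expected number of requests is at most

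$$SC(\mathcal A_a,\varepsilon/4,\mathcal D,\pi_{\check\theta_t})+2r_ts_{\varepsilon/4}\le SC(\mathcal A_a,\varepsilon/4,\mathcal D,\pi_{\theta_\star})+\frac1t+2r_ts_{\varepsilon/4}.$$

The remaining outcomes add at most $\delta_t\le\varepsilon/2$ to the expected error, and at most $\delta_ts_{\varepsilon/4}$ to the expected number of requests. Step 1 adds $d$ requests. Since $1/t$, $r_t$, and $\delta_t$ tend to $0$, averaging over $t$ completes the proof. □

## 5 Application to Self-Verifying Active Learning

### 5.1 Related Work on Prior-dependent Learning

We use the following passive bound of Haussler, Kearns, and Schapire [HKS94]. There is a number $b=O(d)$, depending only on $d$, such that for every data distribution and prior, the Bayes classifier (the posterior majority vote) based on $m$ random labeled examples has expected error at most $b/m$.

The improvement to $o(1/\varepsilon)$ label requests in [YHC11b, YHC13] is obtained from the prior-independent learner of [Han09]. Our direct argument borrows three ideas. Splitting the class into countably many easy pieces, and comparing classifiers where they disagree, come from [BHV10]. Measuring the set of shattered $k$-tuples comes from [Han09, Han12]. The argument is short because a prior lets us discard null sets of concepts.

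### 5.2 A General Result for Self-Verifying Bayesian Active Learning

Fix $\mathcal D$ and $\pi$. Call $V\in\mathcal B$ *positive* if $\pi(V)>0$. Say that $V$ *shatters* $x\in\mathcal X^k$ if, for each labeling of $x$, the concepts in $V$ realizing it form a positive set. Let $q_k(V)$ be the $\mathcal D^k$-measure of the tuples that $V$ shatters. It is monotone in $V$. For positive $V$ we have $q_0(V)=1$, and $q_k(V)=0$ when $k>d$.

**Lemma 3.** *For every $\eta>0$, every positive $V$ contains a positive $W$ with $q_1(W)\le\eta$.*

*Proof.* Take the largest $k$ for which some positive $U\subseteq V$ has

$$a:=\inf\{q_k(W):W\subseteq U\text{ positive}\}>0.$$

Such a $k$ exists and lies in $\{0,\ldots,d\}$. Choose a positive $U'\subseteq U$ with $q_k(U')\le3a/2$. By maximality of $k$, there is a positive $W\subseteq U'$ with $q_{k+1}(W)\le\eta a/2$.

If $W$ shatters a point $z$, the label of $z$ splits $W$ into two positive parts. Each part shatters a set of $k$-tuples of measure at least $a$. Both sets lie within the set shattered by $U'$, so they overlap in measure at least $a/2$. For every $x$ in the overlap, $W$ shatters $(z,x)$. Fubini's theorem gives $q_{k+1}(W)\ge q_1(W)\,a/2$, so $q_1(W)\le\eta$. □

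**Theorem 3** ([YHC13, Theorem 4])**.** *Every VC class has a correct prior-dependent active learner $\mathcal A_a$ such that $SC(\mathcal A_a,\varepsilon,\mathcal D,\pi)=o(1/\varepsilon)$ for all $\mathcal D$ and $\pi$.*

*Proof.* Fix $\ell\in\mathbb N$. A maximal disjoint family of positive sets with $q_1\le1/\ell$ is countable, and by Lemma 3 it covers $\mathbb C$ up to a null set. Fix members $W_1,\ldots,W_J$, with $J\ge1$, of total mass at least $1-1/\ell$.

Put $p_j(z)=0$ if $W_j$ shatters $z$. Otherwise let $p_j(z)$ be the label that almost every concept in $W_j$ gives to $z$. Then $\mathcal D(p_j=0)\le1/\ell$. Say that $p_j$ *fits* $h$ if $\mathcal D(p_j=-h)=0$. By Fubini's theorem, $p_j$ fits almost every $h\in W_j$.

For $n\in\mathbb N$, consider the following procedure with target $h^*\sim\pi$. Each step uses fresh points.

1. Request $n$ labels. Let $j$ be the first index for which $p_j\ne-h^*$ at all $n$ points, or $j=1$ if there is none. Let $E$ be the event that $p_j$ does not fit $h^*$.
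2. Request $n$ more labels. Let $g_1$ be the Bayes classifier for this sample, using as prior the law of $h^*$ given $E$.
3. Take $\ell n$ more points. Request the labels of those with $p_j=0$, and label the others by $p_j$. Let $g_2$ be the Bayes classifier for this sample, using as prior the law of $h^*$ given $E^c$.
4. If $\rho(g_1,g_2)=0$, return $g_1$. Otherwise request the label of the next point where they disagree, and return the one that is right there.

The learner need not know whether $E$ occurs, since the two conditional laws are determined by $\mathcal D,\pi,\ell,n$. Wherever a conditioning event is null, it uses an arbitrary fixed classifier. The procedure makes at most $3n+1$ requests in expectation, and never more than $(\ell+2)n+1$.

To analyze step 4, condition on $h^*,g_1,g_2$. Let $w$ be the mass on which both classifiers err, and $u_i$ the mass on which only $g_i$ errs. The returned classifier has expected error

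$$w+\frac{2u_1u_2}{u_1+u_2}\le2\min_i\rho(g_i,h^*),$$

where the fraction is read as $0$ if $u_1=u_2=0$.

The points in steps 2 and 3 are independent of $(h^*,j)$. On $E^c$, all labels used in step 3 are almost surely correct. Applying the passive bound to $g_1$ given $E$, and to $g_2$ given $E^c$, bounds the expected error of the procedure by

$$\frac{2b}{n}\Big(\mathbb P(E)+\frac1\ell\Big). \tag{4}$$

For a fixed target, each $p_i$ that fits it passes the test in step 1 almost surely. Each of the finitely many others passes with probability tending to $0$ as $n\to\infty$. Dominated convergence gives $\limsup_n\mathbb P(E)\le1/\ell$. So for each fixed $\ell$, the bound (4) is at most $6b/(\ell n)$ for all large $n$.

Now let $\mathcal A_a$ consider the pairs $(\ell,n)$ with $\ell\le\lceil1/\varepsilon\rceil$ for which (4) is at most $\varepsilon$, and run the procedure for a pair with the least $n$. The pair $(1,\lceil4b/\varepsilon\rceil)$ always qualifies, so $\mathcal A_a$ is well defined and correct. For each fixed $\ell$, the pair $(\ell,\lceil6b/(\ell\varepsilon)\rceil)$ qualifies once $\varepsilon$ is small enough. Therefore

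$$\limsup_{\varepsilon\to0}\ \varepsilon\cdot SC(\mathcal A_a,\varepsilon,\mathcal D,\pi)\le\frac{18b}{\ell}.$$

Letting $\ell\to\infty$ proves the theorem. □

This learner never makes more than $(\lceil1/\varepsilon\rceil+2)\lceil4b/\varepsilon\rceil+1$ requests, so it is an admissible subroutine for Algorithm 1. Theorem 2 then gives $\limsup_{T}\mathbb E\,S_T(\varepsilon)/T=o(1/\varepsilon)$. The learner uses $\mathcal D$, as the theorem permits. We do not address the removal of that dependence, which is discussed separately in [YHC13, Section 5.5].

## 6 Conclusions

Prior estimation from $d$ examples per task rests on two facts. On a VC class, products of more than $d$ labels reduce to shorter products, so the prior is identifiable. On a totally bounded family, compactness turns identifiability into a uniform bound, so matching empirical frequencies suffices. The transfer learning guarantee follows, and its application to active learning needs only a further shattering lemma and the passive Bayes bound.
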